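\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sub}{\mathsf{SubOpt}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Whom to Ask, and When to Ask Again:\\ The Exact Value of a Teacher Pool in High-Dimensional Reward Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Reward models are often fitted to about as many labels as they have features, and the labels come from teachers whose expertise depends on the topic. Liu, Shi and Sun (2024) posed the problem of choosing conversations and teachers together, and analyzed it in fixed dimension. We solve it when the dimension, the number of conversations and the budget grow proportionally, for a Gaussian prior and Gaussian features with topic-specific covariances. Teachers have different prices, and the learner may return to any conversation at any time for another opinion. We first describe the posterior simultaneously for every possible table of labels, so that no selection rule can invalidate the description. We then prove that the least sub-optimality over all strategies converges to the value of a decision problem about one scalar reward gap per topic. This value is approached with a number of batches independent of the dimension, even when the teachers' rationalities are unknown. For one isotropic topic and large budgets it has a closed form, which shows that the best rationality is of the order of the number of conversations per dimension.
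\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) adapts a language model in three stages: supervised fine-tuning, learning a reward from pairwise comparisons, and optimizing a policy against that reward (Ouyang et al., 2022). Liu, Shi and Sun (2024) treat the second stage as a design problem, which they call dual active learning. The learner chooses both a conversation and the teacher who labels it. In fixed dimension they establish asymptotic $D$-optimality of a greedy rule, and they observe that the most rational teacher need not be the most informative.

Their main language-model experiment has $d=3072$ features, $5000$ labels, about $34{,}000$ training conversations, $14$ teacher groups and $22$ topics. With fewer than two labels per parameter, fixed-dimensional theory does not say how well one can do or whom one should ask. An exact answer faces three obstacles. (i) The estimate is not consistent, so the design does not settle down. (ii) A second opinion concerns a feature vector that has already influenced the posterior and every later decision. The usual argument that a new sample is independent of the past is then unavailable. (iii) Topics share one parameter but have different feature distributions, so a label in one topic changes which conversations and teachers are useful in another.

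\subsection{Our Contribution}

\begin{itemize}
\item \textbf{Methodologically}, we give a batched algorithm in which each conversation is routed among the teachers using only its own labels and one scalar forecast per batch.
\item \textbf{Theoretically}, we find the posterior marginals and covariance uniformly over all tables of labels (Theorem~\ref{t1}). We use this to determine the limiting optimal sub-optimality over all adaptive strategies and to show that the algorithm approaches it (Theorem~\ref{t2}). Not knowing the rationalities costs nothing in the limit (Theorem~\ref{t3}). An explicit formula for large budgets locates the point at which a teacher becomes too rational (Theorem~\ref{t4}).
\end{itemize}

\subsection{Related Literature}

Three lines of research are relevant. Table~\ref{tab} lists the closest rigorous results.

\begin{table}[h]
\centering\small
\caption{Comparison with earlier work}\label{tab}
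\begin{tabular}{lccc}
\hline
 & Labels proportional to $d$ & Selection & Choice of teacher\\ \hline
Liu et al.\ (2024) & & sequential & \checkmark\\
Barbier et al.\ (2019) & \checkmark & none & \\
Kolossov et al.\ (2023) & \checkmark & one step & \\
Cui and Lu (2026) & \checkmark & two stages & \\
This paper & \checkmark & arbitrary, with revisits & \checkmark\\ \hline
\end{tabular}
\end{table}

\textbf{Conversation and Teacher Selection.} Das et al.\ (2024) and Zhao and Jun (2026) study conversation selection with one teacher. Barnett et al.\ (2023) found that less rational teachers can be more informative. Whether to buy a second label is an older question in crowdsourcing (Sheng et al., 2008).

\textbf{Selection in High Dimensions.} Seung et al.\ (1992) and Cui et al.\ (2019) analyze active learning of a perceptron by the non-rigorous replica method. The latter authors note that their message-passing method loses its guarantees once the training set is selected. Kolossov et al.\ (2023) and Cui and Lu (2026) give exact errors for specified one- and two-stage procedures, and Cui et al.\ (2026) study selection schedules for online learners. To our knowledge, no earlier work finds the optimum in this regime with several teachers or repeated labeling.

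\textbf{Mean-Field Posteriors.} The equations in Theorem~\ref{t1} have the form of the cavity, or TAP, equations of the perceptron (M\'ezard, 1989). Rigorous results for independent samples include Talagrand (2011), who exploits log-concavity as we do, and Barbier et al.\ (2019). What is new here is uniformity over all selections and labels. Uniformity of TAP quantities in a different variable, the magnetization, appears in Chen et al.\ (2023). Our integration by parts combines the Gaussian splitting used in selective inference (Rasines and Young, 2023) with the principle that selection bias is controlled by entropy (Russo and Zou, 2016).

\subsection{Paper Organization}

Section~\ref{s2} states the problem, Section~\ref{s3} gives the algorithm, and Section~\ref{s4} states the results. Section~\ref{s5} discusses their limits. All proofs are in the Supplementary Materials.

\section{Problem Setting}\label{s2}

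We use the context-dependent teacher model of Liu et al.\ (2024). The reward is $\theta_*^\top\phi(x,a)$. Conversation $i\le n$ consists of a prompt and two responses. It has a known feature difference $z_i\in\mathbb R^d$ and a known category $k(i)\le g$. Teacher $j\le m$ charges $c_j>0$ per answer, and the answers are independent given $\theta_*$ and the features, with
\[
\mathbb P(y_{ij}=1)=\mu\big(\beta_j^{(k(i))}z_i^\top\theta_*\big),\qquad \mu(t)=(1+e^{-t})^{-1},\qquad 0<\beta_j^{(k)}<\infty .
\]
Each teacher answers each conversation at most once. Repeated questions are modeled by listing a teacher several times.

A \emph{strategy} sees all the features and buys answers one at a time, at total price at most $bd$. Its choices may be randomized and may depend on everything seen so far. It then outputs a policy $\widehat\pi$.

\begin{assumption}\label{a1}
The prior is $\theta_*\sim N(0,I_d)$. The $z_i\sim N(0,\Gamma_{k(i)}/d)$ are independent of each other and of $\theta_*$, with known $0\preceq\Gamma_k\preceq I$. As $d\to\infty$, the numbers $g,m,c_j,\beta_j^{(k)}$ are fixed, and category $k$ has $(\gamma_k+o(1))d$ conversations, with $\gamma_k>0$. For every $\lambda\in[0,\infty)^g$ the limit
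\[
s_k(\lambda)=\lim_{d\to\infty}\frac1d\tr\big[\Gamma_kM(\lambda)^{-1}\big],\qquad M(\lambda)=I+\sum_l\lambda_l\Gamma_l,
\]
exists, and $s_k(0)>0$.
\end{assumption}

The matrices $\Gamma_k$ may be singular and need not commute. Each $s_k$ is Lipschitz and nonincreasing in every coordinate, and the convergence is locally uniform.

\begin{assumption}\label{a2}
The budget cannot buy every available answer in any one category: $0<b<\min_k\gamma_k\sum_jc_j$.
\end{assumption}

At deployment, a prompt belongs to category $k$ with probability $\rho_k$. It has $N\ge2$ candidate responses with fresh independent features $N(0,\Gamma_k/(2d))$, and the policy picks one. We write $\Sub(\widehat\pi)$ for its expected reward deficit relative to the best response. Put
\[
\mathcal E(\lambda)=\kappa\sum_k\rho_k\Big(\sqrt{s_k(0)}-\sqrt{s_k(0)-s_k(\lambda)}\Big),
\]
where $\sqrt2\,\kappa$ is the expected maximum of $N$ independent standard normals. Throughout, $G$ is standard normal.

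\section{Learning from Human Feedback}\label{s3}

\subsection{Forecasts and Information}

A \emph{record} $h\in\{0,1,*\}^m$ lists the answers on one conversation, with $*$ for a teacher not asked. Its price is $c(h)$. In category $k$, let $\ell_h(u)$ be its likelihood at reward gap $u$, and let $\psi_h=(\log\ell_h)'$. Define
\begin{equation}\label{tau}
Q_k(h,\omega,w)(du)\propto e^{-(u-\omega)^2/(2w)}\ell_h(u)\,du,\qquad
\tau_k(h,\omega,w)=\frac{w-\Var_{Q_k(h,\omega,w)}(u)}{w^2}.
\end{equation}
The quantity $\tau_k$ takes the place of Fisher information. As $w\to0$ it tends to the familiar sum of $\beta^2\dot\mu(\beta\omega)$ over the teachers asked. For $w>0$ it never exceeds $1/w$, however many teachers are asked.

A \emph{table} $\bh=(h_1,\dots,h_n)$ determines the posterior
\[
\Pi_{\bh}(d\theta)\propto e^{-|\theta|^2/2}\prod_i\ell_{h_i}(z_i^\top\theta)\,d\theta .
\]
Write $\langle\cdot\rangle$, $\widehat\theta$ and $\Sigma$ for its expectation, mean and covariance, and set
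\begin{equation}\label{stat}
\begin{gathered}
v_k=\frac1d\tr(\Gamma_k\Sigma),\qquad
\omega_i=z_i^\top\widehat\theta-v_{k(i)}\big\langle\psi_{h_i}(z_i^\top\theta)\big\rangle,\\
\widehat\lambda_k=\frac1d\sum_{i:\,k(i)=k}\tau_k(h_i,\omega_i,v_k).
\end{gathered}
\end{equation}
We call $\omega_i$ the \emph{forecast} for conversation $i$. Its second term removes the influence of that conversation's own labels.

\subsection{The Design Problem for One Conversation}

The \emph{scalar model} for category $k$ is a standard Brownian motion $\omega(w)$, started from zero at level $w=s_k(0)$ and run as $w$ decreases to zero. The reward gap is $u=\omega(0)$, so $\omega(w)$ forecasts $u$ with error variance $w$. Given the path, the teachers answer independently with probabilities $\mu(\beta_j^{(k)}u)$. After observing forecasts down to level $w$ and a record $h$, the conditional law of $u$ is $Q_k(h,\omega(w),w)$.

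\begin{definition}
A \emph{plan} consists of vectors $0=\lambda^0\le\dots\le\lambda^R$ in $\mathbb R^g$ and a randomized rule for each scalar model. In round $r=0,\dots,R-1$, the rule for category $k$ observes $\omega(w_r)$, where $w_r=s_k(\lambda^r)$. It then questions any number of new teachers, one after another, using everything it has observed. Let $h^r$ be its record after this round. The plan is \emph{feasible} if
\begin{equation}\label{feas}
\lambda_k^{r+1}<\gamma_k\,\E_k\,\tau_k\big(h^r,\omega(w_r),w_r\big)\qquad\text{for all $k$ and $r<R$}.
\end{equation}
Its cost is $\sum_k\gamma_k\E_kc(h^{R-1})$. Define
\[
V(b)=\inf\big\{\mathcal E(\lambda^R):\ R\ge1,\ \text{the plan is feasible and costs less than }b\big\}.
\]
\end{definition}

Condition \eqref{feas} says that the labels bought so far must pay for the next improvement of the forecast.

\begin{remark}
Fix a schedule $(\lambda^r)$ that admits feasible rules. Rules can be mixed, so Lagrange duality gives the infimal cost in category $k$ as
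\[
\max_{\nu\ge0}\Big\{\sum_r\nu_r\lambda_k^{r+1}-\gamma_k\sup_{\rm rules}\E_k\Big[\sum_r\nu_r\tau_k(h^r,\omega(w_r),w_r)-c(h^{R-1})\Big]\Big\}.
\]
The inner problem is solved by backward induction on $(r,h,\omega)$. It buys another opinion when the gain in continuation value exceeds the teacher's price.
\end{remark}

\subsection{Dual Active Reward Learning}

Algorithm~\ref{alg} runs a plan on every conversation. The actual forecasts may be more accurate than the plan requires, so a Brownian bridge brings them to the planned level. The quantities in \eqref{stat} are moments of a smooth, strongly log-concave law and can be approximated by standard sampling methods.

\begin{algorithm}[h]
\caption{Dual active reward learning from a plan}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: a plan. Start with the empty table and $\widetilde\omega_i^{\,0}=0$.
\For{$r=0,\dots,R-1$}
\State If $r\ge1$, compute \eqref{stat}. For each $i$, with $w_r=s_{k(i)}(\lambda^r)$ and $v=\min(v_{k(i)},w_r)$, set
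\[
\widetilde\omega_i^{\,r}=(1-a)\widetilde\omega_i^{\,r-1}+a\omega_i+\sqrt{a(w_r-v)}\,G_{ir},\qquad a=\frac{w_{r-1}-w_r}{w_{r-1}-v},
\]
where the $G_{ir}$ are independent standard normals and $0/0=0$.
\State For each $i$, run round $r$ of its rule on $\widetilde\omega_i^{\,0},\dots,\widetilde\omega_i^{\,r}$, never exceeding the budget.
\EndFor
\State \textbf{Output}: the policy that maximizes $\widehat\theta^\top\phi(x,a)$ for the final table.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{s4}

The results come in the following order.
\begin{itemize}
\item Theorem~\ref{t1} describes the posterior after any selection.
\item Theorems~\ref{t2} and~\ref{t3} give the optimum with known and unknown teachers.
\item Theorem~\ref{t4} evaluates the optimum for large budgets.
\end{itemize}

\begin{theorem}\label{t1}
Let Assumption~\ref{a1} hold, and let $B$ be a deterministic sequence of $d\times d$ matrices with bounded operator norm. Let $\Pi_{\bh,i}$ be the law of $z_i^\top\theta$ under $\Pi_\bh$. Then, in probability,
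\begin{align}
\max_{\bh}\ \frac1n\sum_iW_1\big(\Pi_{\bh,i},\,Q_{k(i)}(h_i,\omega_i,v_{k(i)})\big)&\to0,\label{marg}\\
\max_{\bh}\ \frac1d\Big|\tr B\big(\Sigma-M(\widehat\lambda)^{-1}\big)\Big|&\to0.\label{cov}
\end{align}
Here $W_1$ is the Wasserstein distance, and the maxima are over all $3^{mn}$ tables. In particular, $v_k-s_k(\widehat\lambda)\to0$ uniformly in $\bh$.
\end{theorem}

Equation \eqref{cov} is a high-dimensional, Bayesian counterpart of the inverse-information covariance in Theorem~2 of Liu et al.\ (2024). It describes $\Pi_\bh$ even if the answers are adversarial, or if the selection looks at the answers in advance.

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
\lim_{d\to\infty}\ \inf_{\rm strategies}\E\,\Sub(\widehat\pi)=V(b).
\]
For every $\eps>0$ there is a plan, independent of $d$, with which Algorithm~\ref{alg} satisfies $\limsup_d\E\,\Sub(\widehat\pi)\le V(b)+\eps$.
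\end{theorem}

The lower bound covers determinant maximization, look-ahead, and every scheme for passing a conversation from one teacher to another. Under Assumption~\ref{a1}, none of them gains from knowing more about a conversation than its category, its forecasts and its own labels. For the upper bound, the posterior is recomputed a bounded number of times.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and suppose that $\beta=(\beta_j^{(k)})$ is known only to lie in a compact set $\mathcal K\subset(0,\infty)^{gm}$. Write $V_\beta$ for the value when $\beta$ is known. For every $\eps>0$, one sequence of strategies satisfies $\limsup_d\E\,\Sub(\widehat\pi)\le V_\beta(b)+\eps$ for every $\beta\in\mathcal K$.
\end{theorem}

For the last result take one category, with $\Gamma=I$ and $n/d\to\gamma>1$. List each teacher $L$ times, and let $V_\infty(b)$ be the decreasing limit of $V(b)$ as $L\to\infty$. The best information per unit price at gap $u$ is
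\[
\mathcal I(u)=\max_j\beta_j^2\dot\mu(\beta_ju)/c_j .
\]

\begin{theorem}\label{t4}
In this setting,
\[
\lim_{b\to\infty}b\,V_\infty(b)=\frac{\kappa\Theta}{2},\qquad
\Theta=\max_{q>0}\Big\{q^2-\gamma\,\E\big(q-\mathcal I(G)^{-1/2}\big)_+^2\Big\}.
\]
If all teachers have rationality $\beta$ and price one, and $\gamma\ge4$, then
\begin{equation}\label{sand}
\frac{e^{\beta/(2\gamma)}}{2\beta^2}\le\Theta\le\frac{8e^{4\beta/\gamma}}{\beta^2}.
\end{equation}
\end{theorem}

The plan that approaches $\Theta$ visits conversations twice. It screens all of them, then returns to the close calls with a teacher suited to each gap. By \eqref{sand}, the best common rationality lies between two universal multiples of $n/d$, and $\Theta$ grows exponentially beyond that range. The learner needs accurate gaps on at least $d$ conversations, and a much more rational teacher almost never hesitates on most of them. This quantifies the observation of Barnett et al.\ (2023) and Liu et al.\ (2024).

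\section{Conclusion}\label{s5}

In the proportional regime, choosing conversations, teachers and second opinions reduces exactly to scalar decision problems linked by \eqref{feas}. The results average over a Gaussian prior, assume Gaussian features, and keep the numbers of teachers and categories fixed. We have not tested them on language-model embeddings. A natural next case has order $d$ teachers of unknown rationality, each with a small workload. The posterior then need not be log-concave, and our proofs do not apply.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bakry, D. and \'Emery, M. (1985). Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}.
\item Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS} 116.
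\item Barnett, P., Freedman, R., Svegliato, J. and Russell, S. (2023). Active reward learning from multiple teachers. arXiv:2303.00894.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Chen, W.-K., Panchenko, D. and Subag, E. (2023). Generalized TAP free energy. \emph{Comm. Pure Appl. Math.} 76.
\item Cui, H. and Lu, Y. M. (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
\item Cui, H., Mignacco, F. and Mori, F. (2026). Towards optimal selection schedules for online active learning. arXiv:2610.23477.
\item Cui, H., Saglietti, L. and Zdeborov\'a, L. (2019). Large deviations for the perceptron model and consequences for active learning. arXiv:1912.03927.
\item Das, N., Chakraborty, S., Pacchiano, A. and Chowdhury, S. R. (2024). Active preference optimization for sample efficient RLHF. arXiv:2402.10500.
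\item Kolossov, G., Montanari, A. and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.
\item Liu, P., Shi, C. and Sun, W. W. (2024). Dual active learning for reinforcement learning from human feedback. arXiv:2410.02504.
\item M\'ezard, M. (1989). The space of interactions in neural networks: Gardner's computation with the cavity method. \emph{J. Phys. A} 22.
\item Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173.
\item Ouyang, L. et al.\ (2022). Training language models to follow instructions with human feedback. \emph{NeurIPS}.
\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.
\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
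\item Seung, H. S., Opper, M. and Sompolinsky, H. (1992). Query by committee. \emph{COLT}.
\item Sheng, V. S., Provost, F. and Ipeirotis, P. G. (2008). Get another label? \emph{KDD}.
\item Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses}, Vol.~I. Springer.
\item Zhao, Y. and Jun, K.-S. (2026). Towards optimality in active preference learning. arXiv:2602.01581.
\end{list}}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Section~\ref{proofs} proves the theorems, and Section~\ref{supp} contains the supporting lemmas.

Write $z_i=\Gamma_{k(i)}^{1/2}x_i/\sqrt d$, where the $x_i$ are the rows of a standard Gaussian matrix $X$. Let $Z$ have rows $z_i$, so that $\|Z\|\le\sqrt{g/d}\,\|X\|$. Constants $C$ do not depend on $d$ or on the table. The letter $K$ denotes a fixed polynomial in $\|X\|/\sqrt d$, and in $\|Y\|/\sqrt d$ when an independent copy $Y$ is present. It may change from line to line. It has bounded moments, and $K\le C$ with probability tending to one. Every $\psi_h$ is bounded and nonincreasing and has bounded derivatives. We omit the category index when it is clear.

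\section{Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{t1}}

A \emph{test} is a triple $a=(\bh,f,B)$, where $\|B\|\le C$ and $f_1,\dots,f_n$ are smooth functions with $|f_i|,|f_i'|,|f_i''|\le C$. In this subsection $f_i$ and $\psi_i=\psi_{h_i}$ are evaluated at $u_i=z_i^\top\theta$, and covariances are taken under $\Pi_\bh$. Set
\[
\Phi_a(X)=\frac1d\sum_i\Big[z_i^\top B\Cov(\theta,f_i)-\frac{\tr(\Gamma_{k(i)}B\Sigma)}{d}\big(\langle f_i'\rangle+\Cov(f_i,\psi_i)\big)\Big].
\]

\begin{lemma}\label{ibp}
For any deterministic family of at most $e^{Cd}$ tests, $\E\max_a|\Phi_a(X)|\le Cd^{-1/4}$.
\end{lemma}

\begin{proof}
Let $F_a(X)$ be the $n\times d$ matrix with rows $d^{-1/2}\Gamma_{k(i)}^{1/2}B\Cov(\theta,f_i)$. By Lemma~\ref{lc}(i), the matrix $\Cov(\theta,f)$ has operator norm at most $C\|Z\|$. Its rank is at most $d$, so $\|F_a\|_{\rm F}\le K$.

Put $q_i=\theta^\top\Gamma_{k(i)}B(\theta-\widehat\theta)/d$. Differentiating both $f_i$ and the posterior density in $x_i$ gives
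\[
\operatorname{div}F_a=\sum_i\Big[\big\langle q_i\{f_i'+(f_i-\langle f_i\rangle)\psi_i\}\big\rangle-\frac1d\langle\psi_i\theta\rangle^\top\Gamma_{k(i)}B\Cov(\theta,f_i)\Big].
\]
We have $\langle q_i\rangle=\tr(\Gamma_{k(i)}B\Sigma)/d$. Lemmas~\ref{lc}(i) and~\ref{stab} give $\Var q_i\le K/d$, $|\langle\psi_i\theta\rangle|\le K\sqrt d$ and $|\Cov(\theta,f_i)|\le C$. With a dot for the Frobenius product, it follows that
\begin{equation}\label{div}
\big|\Phi_a(X)-d^{-1}\big(X\cdot F_a(X)-\operatorname{div}F_a(X)\big)\big|\le K/\sqrt d .
\end{equation}

We may assume that the family is closed under $f\mapsto-f$. Let $\widehat a=\widehat a(X)$ maximize $\Phi_a(X)$. Take an independent copy $Y$ of $X$, and define
\[
X'=\sqrt{1-\eps}\,X+\sqrt\eps\,Y,\qquad X''=\sqrt\eps\,X-\sqrt{1-\eps}\,Y .
\]
These are independent standard Gaussian matrices, and $Y=\sqrt\eps X'-\sqrt{1-\eps}X''$. Since $\widehat a$ does not depend on $Y$, integration by parts in $Y$ gives $\E\,Y\cdot F_{\widehat a}(X')=\sqrt\eps\,\E\operatorname{div}F_{\widehat a}(X')$. Therefore
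\[
\E\big[X'\cdot F_{\widehat a}(X')-\operatorname{div}F_{\widehat a}(X')\big]
=\sqrt{\frac{1-\eps}{\eps}}\;\E\,X''\cdot F_{\widehat a}(X')\le C\sqrt{d/\eps}.
\]
For the inequality, condition on $X'$. The variables $X''\cdot F_a(X')$ are then at most $e^{Cd}$ centered Gaussians with standard deviations at most $K$, so their expected maximum is at most $K\sqrt d$. By \eqref{div}, $\E\Phi_{\widehat a}(X')\le C/\sqrt{d\eps}$.

It remains to return from $X'$ to $X$. The two feature matrices differ by at most $K\sqrt\eps$ in operator norm. Lemma~\ref{stab} couples the posteriors so that $\theta$ and $Z\theta$ each move by at most $K\sqrt{\eps d}$ in $L^2$. The first part of $\Phi_a$ is $d^{-1}\langle f^\top ZB(\theta-\widehat\theta)\rangle$. The second involves normalized traces of $\Sigma$ and averages of bounded Lipschitz functions of the $u_i$. By Cauchy--Schwarz, both change by at most $K\sqrt\eps$. Thus $\E\Phi_{\widehat a}(X)\le C(\sqrt\eps+1/\sqrt{d\eps})$. Take $\eps=d^{-1/2}$.
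\end{proof}

\emph{Proof of \eqref{marg}.} Fix a rational $\xi$, and let $f(u)$ be $\cos\xi u$ or $\sin\xi u$. Apply Lemma~\ref{ibp} with $B=I$, all tables, and all choices $f_i=\pm f$. Since $\omega_i=\langle u_i-v\psi_i\rangle$ with $v=v_{k(i)}$, we obtain, in probability,
\begin{equation}\label{stein}
\max_\bh\frac1n\sum_i\big|\big\langle(u_i-\omega_i-v\psi_i)f(u_i)-vf'(u_i)\big\rangle\big|\to0 .
\end{equation}
Lemma~\ref{lc}(ii) gives $\Sigma\succeq I/K$. So, with probability tending to one, all $v_k$ for all tables lie in a fixed compact subset of $(0,1]$.

Suppose that a law $P$ with a finite second moment makes the expectation in \eqref{stein} vanish for all these $f$. By uniqueness of Fourier transforms, $vP'+(u-\omega-v\psi_h)P=0$ in the sense of distributions. Hence $P=Q(h,\omega,v)$.

Laws with second moment at most $A$ form a $W_1$-compact set, on which these expectations are continuous. Also $|\omega_i|\le\langle u_i^2\rangle^{1/2}+C$. So for all $A,\eta>0$ there are finitely many $f$ and a $\delta>0$ with the following property: if $\langle u_i^2\rangle\le A$ and the corresponding terms of \eqref{stein} are below $\delta$, then the $i$th term of \eqref{marg} is below $\eta$. Every term of \eqref{marg} is at most $C(1+\langle u_i^2\rangle^{1/2})$, and $\sum_i\langle u_i^2\rangle\le Kd$. Indices with $\langle u_i^2\rangle>A\ge1$ therefore contribute at most $K/\sqrt A$. Letting $d\to\infty$, $\eta\to0$ and $A\to\infty$ proves \eqref{marg}.

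\emph{Proof of \eqref{cov}.} Integration by parts in $\theta$ gives $\Sigma-\sum_i\Cov(\theta,\psi_i)z_i^\top=I$. By \eqref{marg} and \eqref{tau2}, the numbers $\langle\psi_i'\rangle+\Var\psi_i$ and $-\tau(h_i,\omega_i,v)$ agree up to $o(1)$ on average, uniformly in $\bh$. Apply Lemma~\ref{ibp} with $f_i=\psi_i$ and the matrices $B'=M(\lambda)^{-1}B$, where $\lambda$ ranges over a grid of mesh $1/d$ in $[0,C]^g$. Uniformly over tables and grid points, we get
\[
d^{-1}\tr\big(M(\widehat\lambda)B'\Sigma\big)-d^{-1}\tr B'\to0 .
\]
Choosing the grid point nearest to $\widehat\lambda$ gives \eqref{cov}. \qed

\subsection{Proof of Theorem~\ref{t2}}

\emph{Step 1: from posterior variance to sub-optimality.} Given the data, the best policy maximizes $\widehat\theta^\top\phi$. In category $k$ it earns $\kappa(\widehat\theta^\top\Gamma_k\widehat\theta/d)^{1/2}$, while the best response earns $\kappa(\theta_*^\top\Gamma_k\theta_*/d)^{1/2}$ given $\theta_*$. The variable $\theta_*^\top\Gamma_k\theta_*/d$ tends to $s_k(0)$ in $L^1$. So does its conditional expectation $\widehat\theta^\top\Gamma_k\widehat\theta/d+v_k$. By Theorem~\ref{t1}, the best policy satisfies
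\begin{equation}\label{risk}
\E\,\Sub(\widehat\pi)=\E\,\mathcal E(\widehat\lambda)+o(1),
\end{equation}
uniformly over strategies, where $\widehat\lambda$ comes from the final table.

\emph{Step 2: limit laws.} Fix a strategy for each $d$, and stopping times $0=T_0\le\dots\le T_R$ with $R$ fixed. Superscript $r$ denotes a quantity at time $T_r$. From now on $u_i=z_i^\top\theta_*$, and records retain the order of their answers. Let $P_k$ be the empirical law of $(u_i,(h_i^r,\omega_i^r)_{r\le R})$ over category $k$.

These laws have second moments bounded in expectation. So $(P_k,\widehat\lambda^r,v^r)_{k,r}$ has subsequential limits in distribution, for which we use the same symbols. Almost surely, a limit has the following properties.
\begin{itemize}
\item[(P0)] $v_k^r=s_k(\widehat\lambda^r)$ and $\widehat\lambda_k^r=\gamma_k\E_{P_k}\tau(h^r,\omega^r,v_k^r)$.
\item[(P1)] Under $P_k$, given the records and forecasts up to $r$, the law of $u$ is $Q(h^r,\omega^r,v_k^r)$.
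\item[(P2)] Under $P_k$, each answer obtained between $T_{r-1}$ and $T_r$ is Bernoulli$(\mu(\beta_ju))$, given $u$, the records and forecasts up to $r-1$, the earlier questions and answers, and the teacher $j$ who is asked.
\end{itemize}

Property (P0) follows from Theorem~\ref{t1} and \eqref{stat}. For (P1), the conditional law of $\theta_*$ at time $T_r$ is the posterior of the current table, because selection uses only observed quantities. Take bounded weights $a_i$ known at that time and a bounded Lipschitz $f$. By Lemma~\ref{lc}(i), $n^{-1}\sum_ia_if(u_i)$ has conditional variance at most $K/n$. Together with \eqref{marg}, this gives
\[
\frac1n\sum_ia_i\Big[f(u_i)-\int f\,dQ(h_i^r,\omega_i^r,v^r)\Big]\to0\quad\text{in probability}.
\]
Let $a_i$ be a bounded continuous function of the conditioning variables. Passing to the limit for a countable determining family proves (P1). The same proof lets us add any other tight variables known at $T_r$ to the conditioning.

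For (P2), take weights known at $T_{r-1}$. Sum $a_if(u_i)(y_{ij}-\mu(\beta_ju_i))$ over the queries between $T_{r-1}$ and $T_r$ that go to $j$ after a specified ordered record. Given $\theta_*$, this is a martingale with at most $mn$ bounded increments. It is therefore $o(n)$ in probability, and (P2) follows in the same way.

\emph{Step 3: every limit is a scalar rule.} Theorem~\ref{t1} controls most conversations at each time. It does not control the particular conversation that a strategy selects. The next lemma removes this difficulty.

\begin{lemma}\label{rep}
Fix $h,\omega$ and $w,w'>0$. Let $(\sigma,\omega',u)$ be random, where $\sigma$ is an ordered list of new teachers and their answers. Suppose that:
\begin{itemize}
\item[(a)] $u\sim Q(h,\omega,w)$;
\item[(b)] given $(\sigma,\omega')$, $u\sim Q(h+\sigma,\omega',w')$;
\item[(c)] each answer is Bernoulli$(\mu(\beta_ju))$ given $u$, the preceding list and its teacher $j$.
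\end{itemize}
Then $w'\le w$. In the scalar model started from $(h,\omega)$ at level $w$, there is a rule that observes $\omega(w')$, then questions teachers, and produces the same law of $(\sigma,\omega',u)$.
\end{lemma}

\begin{proof}
Let $\varphi_w$ be the $N(0,w)$ density, and let $p=(\ell_h*\varphi_w)(\omega)$. By (b), there are measures $S_\sigma$ with
\begin{equation}\label{joint}
\mathbb P(\sigma,d\omega',du)=p^{-1}S_\sigma(d\omega')\,\varphi_{w'}(u-\omega')\,\ell_h(u)\ell_\sigma(u)\,du .
\end{equation}
By (a), $(S_\sigma*\varphi_{w'})\ell_\sigma\le\varphi_w(\cdot-\omega)$. Since $1/\ell_\sigma$ grows at most exponentially, $S_\sigma$ is finite.

We claim that there are finite measures $A_\sigma$ with
\[
\mathbb P(\text{the list begins with }\sigma,\ du)=p^{-1}(A_\sigma*\varphi_{w'})(u)\,\ell_h(u)\ell_\sigma(u)\,du .
\]
For lists that exhaust the teachers, take $A_\sigma=S_\sigma$. Suppose the claim holds for all one-answer extensions $\sigma(j,y)$ of $\sigma$. By (c), $A_{\sigma(j,0)}*\varphi_{w'}=A_{\sigma(j,1)}*\varphi_{w'}$. Gaussian convolution is injective on finite measures, so these two measures have a common value $A_{\sigma j}$. The likelihoods of the two answers sum to one. Hence $A_\sigma=S_\sigma+\sum_jA_{\sigma j}$ satisfies the claim.

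For the empty list, (a) gives $A_\varnothing*\varphi_{w'}=\varphi_w(\cdot-\omega)$. Thus $w'\le w$ and $A_\varnothing=N(\omega,w-w')$. Now define the rule. After seeing $\omega'$ and $\sigma$, it asks $j$ with probability $(dA_{\sigma j}/dA_\sigma)(\omega')$, and stops with probability $(dS_\sigma/dA_\sigma)(\omega')$. In the scalar model, $(\omega(w'),u)$ has law $p^{-1}A_\varnothing(d\omega')\varphi_{w'}(u-\omega')\ell_h(u)\,du$. Along a list the decision probabilities telescope, and the answers contribute $\ell_\sigma(u)$. This gives \eqref{joint}.
\end{proof}

Apply the lemma for $r=1,\dots,R$, conditionally on the past. The Radon--Nikodym derivatives can be chosen jointly measurable in that past. By (P0)--(P2), each $P_k$ is almost surely the law of a scalar rule that produces $h^r$ after observing $\omega(s_k(\widehat\lambda^r))$. By (P0) and Lemma~\ref{sc}(ii), $0=\widehat\lambda^0\le\dots\le\widehat\lambda^R$.

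\emph{Step 4: lower bound.} Take any sequence of strategies, and a subsequence along which the limit inferior of their risks is attained. Let $T_r$ be the smaller of $\lceil rmn/R\rceil$ and the final time, and pass to a limit as in Step~2. Its rules have total cost at most $b$. By Lemma~\ref{stab},
\[
\widehat\lambda_k^{r+1}\le\widehat\lambda_k^r+C/\sqrt R .
\]
By Assumption~\ref{a2}, each rule leaves some teacher unasked with probability at least $\eta=1-b/(\min_k\gamma_k\sum_jc_j)>0$. All levels are bounded away from zero, because $\tau$ is bounded and $s_k(\lambda)\ge s_k(0)/(1+\sum_l\lambda_l)$.

Modify each rule so that, with probability $\eps$, it asks every teacher in round zero. By Lemma~\ref{sc}(iii), this raises $\E\tau$ in every round by at least $\eps c_0$, with $c_0>0$ independent of $R$. If $R$ was chosen large enough, the modified rules and the schedule $(\widehat\lambda^r)$ satisfy \eqref{feas}. They cost at most $b+C\eps$. Since $\eps$ is arbitrary, \eqref{risk} gives
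\begin{equation}\label{lower}
\liminf_d\E\,\Sub(\widehat\pi)\ge V(b')\qquad\text{for every }b'>b .
\end{equation}

\emph{Step 5: upper bound.} Take a feasible plan of cost less than $b$. Approximate its decision probabilities in $L^1$ by continuous functions of the forecasts. Since $\tau$ and the cost are bounded, the strict inequalities survive. Run Algorithm~\ref{alg}, at first without its budget restriction. Let $T_r$ be the start of round $r$ and $T_R$ the end. Take a limit as in Step~2, including the variables $\widetilde\omega^{\,r}$.

We show by induction that $\widehat\lambda^r\ge\lambda^r$, and that
\[
\big(\widetilde\omega^{\,0},\dots,\widetilde\omega^{\,r-1},\ \omega^r,\ u,\ \text{records so far}\big)
\]
has the law of $\big(\omega(w_0),\dots,\omega(w_{r-1}),\ \omega(v^r),\ u,\ \text{records so far}\big)$ under the plan. This is clear for $r=0$.

Suppose it holds for $r$. Then $v^r\le w_r$ by (P0). The formula in Algorithm~\ref{alg} samples from the conditional law of $\omega(w_r)$ given $\omega(w_{r-1})$ and $\omega(v^r)$. Given $\theta_*$ and the past, conversations are processed independently, by kernels that are weakly continuous in their arguments. By the law of large numbers, $\widetilde\omega^{\,r}$ and the new record $h$ have the planned law, jointly with the earlier variables.

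Given these observations, (P1) at $T_r$ and Bayes' rule show that $u\sim Q(h,\omega^r,v^r)$. Given also $\omega^{r+1}$, (P1) at $T_{r+1}$ shows that $u\sim Q(h,\omega^{r+1},v^{r+1})$. Lemma~\ref{rep} with the empty list identifies $\omega^{r+1}$ with $\omega(v^{r+1})$. By (P0), Lemma~\ref{sc}(ii) and \eqref{feas},
\[
\widehat\lambda_k^{r+1}=\gamma_k\E\tau\big(h,\omega(v^{r+1}),v^{r+1}\big)\ge\gamma_k\E\tau\big(h,\omega(w_r),w_r\big)>\lambda_k^{r+1}.
\]
This completes the induction. The price paid, divided by $d$, converges to the cost of the plan, so the budget binds with vanishing probability. By \eqref{risk}, $\limsup_d\E\,\Sub(\widehat\pi)\le\mathcal E(\lambda^R)$.

\emph{Step 6: continuity.} Apply Step~5 with budget $b+\delta$, but stop buying before the price exceeds $(b-\delta)d$. This removes at most $C\delta d+1$ answers. By Lemma~\ref{stab}, it changes $\widehat\lambda$ by at most $C\sqrt\delta$ in the limit, and so changes $\mathcal E$ by at most $C\delta^{1/4}$. Applying \eqref{lower} at budget $b-\delta$ gives
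\begin{equation}\label{holder}
V(b)\le V(b+\delta)+C\delta^{1/4}.
\end{equation}
So \eqref{lower} also holds with $b'=b$. Together with Step~5, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{t3}}

We may enlarge $\mathcal K$ to a compact box. All constants above are uniform on it.

\emph{Continuity in $\beta$.} For a fixed rule, replacing $\beta$ by $\beta'$ changes the law of forecasts and records by at most $C|\beta-\beta'|$ in total variation. The function $\tau$ is bounded and jointly continuous in $(\beta,\omega,w)$. Thus the cost and each $\E\tau$ change by $o(1)$ as $|\beta-\beta'|\to0$, uniformly over feasible plans. The modification in Step~4 restores feasibility. Hence $V_{\beta'}(b+C\delta)\le V_\beta(b)$ when $|\beta-\beta'|$ is small enough in terms of $\delta$. By symmetry and \eqref{holder}, $V_\beta(b)$ is continuous in $\beta$.

A plan that is feasible, costs less than $b$ and is $\eps/2$-optimal at $\beta$ is therefore feasible, affordable and $\eps$-optimal near $\beta$. Cover $\mathcal K$ by finitely many balls, each carrying a plan with continuous rules that has these properties on the concentric ball of twice the radius.

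\emph{A pilot of size $o(d)$.} Ask every teacher about $n_0=\lceil d^{2/3}\rceil$ conversations in each category. For a fixed teacher and category, set
\[
U=\frac{d}{n_0(n_0-1)}\sum_{i\ne i'}(2y_i-1)(2y_{i'}-1)\,z_i^\top z_{i'} .
\]
Given $\theta_*$, we have $\E[(2y-1)z]=a\Gamma\theta_*/d$. Here $a=\E[u\tanh(\beta u/2)]/\E u^2$ with $u\sim N(0,\theta_*^\top\Gamma\theta_*/d)$. So $U$ has conditional mean $a^2|\Gamma\theta_*|^2/d$. Its kernel has second moment at most $d$, and its first projection has variance $O(|\theta_*|^2/d)$. Its conditional variance is therefore $O(d/n_0^2+1/n_0)=o(1)$ with probability tending to one.

Moreover, $|\Gamma\theta_*|^2/d-\tr\Gamma^2/d\to0$, and $\tr\Gamma^2/d\ge(\tr\Gamma/d)^2$ is bounded below. The limit of $a$ is continuous and strictly increasing in $\beta$. Inverting it gives a consistent estimator $\widehat\beta\in\mathcal K$.

Run Algorithm~\ref{alg} on the remaining conversations, using $\widehat\beta$ and the plan of a ball containing it. Keep the pilot answers in the table; they do not affect the limit laws. Since $\partial_\beta\psi_h(u)$ is bounded uniformly in $u$, Lemma~\ref{stab} shows that using $\widehat\beta$ changes the $v_k$, and the forecasts in mean square, by $o(1)$. Step~5 therefore applies, with the index of the chosen plan included in the limit. \qed

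\subsection{Proof of Theorem~\ref{t4}}

Here $s(\lambda)=1/(1+\lambda)$, and final level $v$ gives sub-optimality $\kappa(1-\sqrt{1-v})\sim\kappa v/2$. It suffices to show that $b$ times the infimal level tends to $\Theta$. Minimizing over $x$ verifies that
\begin{equation}\label{young}
\frac xy\ge q^2\frac{x}{1+x}-(q-y^{-1/2})_+^2\qquad(x\ge0,\ y,q>0).
\end{equation}

\emph{Lower bound.} Take a feasible plan with cost less than $b$, final record $h$ and final level $v$. By \eqref{feas} and Lemma~\ref{sc}(ii), $\gamma v\,\E\tau(h,\omega(v),v)\ge1-v$. Let $\overline{\mathcal I}=\E[\mathcal I(u)\mid h,\omega(v)]$ and $x=v\,c(h)\overline{\mathcal I}$. Since $-\psi_h'(u)\le c(h)\mathcal I(u)$, Lemma~\ref{lc}(ii) gives $v\tau\le x/(1+x)$. By \eqref{young},
\[
bv\ge\gamma\E\big[x/\overline{\mathcal I}\big]\ge q^2(1-v)-\gamma\E\big(q-\overline{\mathcal I}^{\,-1/2}\big)_+^2 .
\]
We may assume that $v\to0$ as $b\to\infty$, since $bv\to\infty$ along any subsequence on which $v$ stays away from zero. The function $\mathcal I$ is Lipschitz, so $\E|\overline{\mathcal I}-\mathcal I(u)|\le C\sqrt v$. Hence $\liminf bv\ge\Theta$.

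\emph{Upper bound.} Put $x_q(u)=(q\sqrt{\mathcal I(u)}-1)_+$, which has compact support. The function maximized in $\Theta$ has derivative $2q\{1-\gamma\E[x_q/(1+x_q)]\}$, where $x_q$ is evaluated at $G$. Since $\gamma>1$, it has a unique maximizer $q_*$. Equality in \eqref{young} gives $\Theta=\gamma\E[x_{q_*}/\mathcal I]$. Fix $q>q_*$, so that $\gamma\E[x_q/(1+x_q)]>1$.

Call a level $w$ \emph{passable} for a record if $\gamma w\,\E\tau(h,\omega(w),w)\ge1$. At such a level $\gamma\E\tau\ge\lambda+1$, so \eqref{feas} lets $\lambda$ increase by up to $1/2$ without new questions. An interval of passable levels bounded away from zero can thus be crossed in finitely many rounds.

Fix a small $w_*>0$. In round zero, buy $L_0$ answers from one type of teacher. As $L_0\to\infty$, $\E\Var(u\mid h)\to0$. By \eqref{tau}, all levels in $[w_*,1]$ are passable for a large fixed $L_0$.

On reaching $w_*$, let $\omega_*=\omega(w_*)$, and choose a teacher attaining $\mathcal I(\omega_*)$, with rationality $\beta$. For a target $v<w_*$, buy
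\[
L_1=\Big\lceil\frac{x_q(\omega_*)}{v\beta^2\dot\mu(\beta\omega_*)}\Big\rceil
\]
further answers. Let $w\in[v,w_*]$, and condition on the forecasts down to level $w$. The conditional mean of $w\tau$ is at least the squared correlation between $u$ and the average of these answers. When $L_1\ge1$, that squared correlation is
\[
\frac{w\beta^2(\E\dot\mu)^2}{\Var\mu(\beta u)+\E\dot\mu/L_1}
\ \ge\ \frac{(\E\dot\mu)^2}{\E\dot\mu^2+\dot\mu(\beta\omega_*)\,\E\dot\mu/x_q(\omega_*)},
\]
where $\dot\mu=\dot\mu(\beta u)$ and we used Lemma~\ref{lc}(i). Since $|\log(\dot\mu(\beta u)/\dot\mu(\beta\omega_*))|\le\beta|u-\omega_*|$, the right side differs from $x_q(\omega_*)/(1+x_q(\omega_*))$ by $o(1)$ in probability as $w_*\to0$, uniformly in $v$ and $w$. So for small $w_*$, every level in $[v,w_*]$ is passable.

The plan uses boundedly many copies of each teacher and costs $\gamma\E[x_q(\omega_*)/\mathcal I(\omega_*)]/v+O(1)$. Let $v\to0$, then $w_*\to0$, then $q\downarrow q_*$. This gives $\limsup bv\le\Theta$.

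\emph{Proof of \eqref{sand}.} We use $e^{-|t|}/4\le\dot\mu(t)\le e^{-|t|}$. Take $q=\mathcal I(1/(2\gamma))^{-1/2}$. Since $\gamma\,\mathbb P(|G|\le1/(2\gamma))\le1/2$, we get $\Theta\ge q^2/2$, which gives the lower bound. Next choose $t$ with $\gamma\,\mathbb P(|G|\le t)=2$. For $\gamma\ge4$ we have $t\le4/\gamma$. Applying \eqref{young} with $x=1\{|G|\le t\}$ and $y=\mathcal I(G)$ gives $\Theta\le2/\mathcal I(t)$, which gives the upper bound. \qed

\section{Supporting Lemmas}\label{supp}

\begin{lemma}[Known inequalities]\label{lc}
Let $\Pi\propto e^{-U}$, where $U$ is smooth with bounded Hessian and $\nabla^2U\succeq I/a$.
\begin{itemize}
\item[(i)] $\Var_\Pi f\le a\,\E_\Pi|\nabla f|^2$ (Brascamp and Lieb, 1976).
\item[(ii)] $\Cov_\Pi\succeq(\E_\Pi\nabla^2U)^{-1}$ (the Cram\'er--Rao inequality).
\item[(iii)] $W_2^2(P,\Pi)\le a^2\,\E_P|\nabla\log(dP/d\Pi)|^2$ for every $P$ with a smooth positive density (Bakry and \'Emery, 1985; Otto and Villani, 2000).
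\end{itemize}
\end{lemma}

\begin{lemma}[Stability]\label{stab}
Every table has $\langle|\theta|^2\rangle\le Kd$. Consider posteriors built from $(Z,\psi)$ and $(\widetilde Z,\widetilde\psi)$, where
\[
\|Z\|,\|\widetilde Z\|\le K,\qquad\|Z-\widetilde Z\|\le K\delta,\qquad\sum_i\|\psi_i-\widetilde\psi_i\|_\infty^2\le C\delta^2n,\qquad\delta\le1 .
\]
They have a coupling with $\E|\theta-\widetilde\theta|^2+\E|Z\theta-\widetilde Z\widetilde\theta|^2\le K\delta^2d$. Their $v_k$ differ by at most $K\delta$, and so do their forecasts in root mean square. If two tables differ in at most $\delta^2n$ rows, their $\widehat\lambda$ differ by at most $K\delta$.
\end{lemma}

\begin{proof}
Integration by parts gives $\widehat\theta=Z^\top\langle\psi\rangle$, and $\Sigma\preceq I$. This proves the first claim. The gradient of the log density ratio is $Z^\top\psi(Z\theta)-\widetilde Z^\top\widetilde\psi(\widetilde Z\theta)$, whose norm is at most $K\delta(\sqrt d+|\theta|)$. Lemma~\ref{lc}(iii) gives the coupling. The remaining claims follow from \eqref{stat}, Cauchy--Schwarz and Lemma~\ref{sc}(i).
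\end{proof}

\begin{lemma}[Scalar information]\label{sc}
\leavevmode
\begin{itemize}
\item[(i)] The function $\tau$ is nonnegative, bounded, and Lipschitz in $(\omega,w)$. With $p(\omega,w)=\E\ell_h(\omega+\sqrt w\,G)$,
\begin{equation}\label{tau2}
\tau=-\partial_\omega^2\log p=-\E_Q\psi_h'-\Var_Q\psi_h .
\end{equation}
\item[(ii)] In the scalar model, $\E\tau$ does not decrease when another answer is bought, or when the level is lowered with the record held fixed.
\item[(iii)] For all $\eta,w_{\min}>0$ there is $c_0>0$ with the following property. If a rule at level $w\ge w_{\min}$ has an incomplete record with probability at least $\eta$, then completing the record raises $\E\tau$ by at least $c_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Differentiating the Gaussian density in $p$ gives the first equality in \eqref{tau2}. Differentiating $\ell_h$ gives the second. Each ratio $\partial_\omega^rp/p=\E_Q[\ell_h^{(r)}/\ell_h]$ is bounded, and $\partial_wp=\partial_\omega^2p/2$. So $\tau$ and its first derivatives are bounded. Lemma~\ref{lc}(i) gives $\Var_Qu\le w$, so $\tau\ge0$.

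(ii) An answer cannot increase the expected conditional variance, which proves the first claim. For $w'<w$, the conditional law of $\omega(w')$ is $N(\omega,w-w')$ tilted by $p(\cdot,w')$. Differentiate the logarithm of $p(\omega,w)=\E p(\omega+\sqrt{w-w'}\,G,w')$ twice. Under that conditional law,
\[
\tau(h,\omega,w)=\E\,\tau\big(h,\omega(w'),w'\big)-\Var\big[\partial_\omega\log p(\omega(w'),w')\big],
\]
which proves the second claim.

(iii) The forecast is a centered Gaussian with variance at most one. So with probability at least $\eta/2$, the record is incomplete and $|\omega(w)|\le A$, where $A$ depends only on $\eta$. Asking a remaining teacher $j$ lowers the conditional variance in expectation by at least $\Cov_Q(u,\mu(\beta_ju))^2$. This is positive and continuous in $(\omega,w)$, so it is bounded below on $[-A,A]\times[w_{\min},1]$. There are finitely many records. The claim follows from \eqref{tau} and (ii).
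\end{proof}

\end{document}
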